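\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A block multivariate spectral method with optimal evaluation complexity for nonmonotone systems of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We strengthen Mohammad's convergence theorem for the multivariate spectral HS--PRP method by supplying that method with a new derivative-free direction. Suppose that $x\mapsto x-HF(x)$ multiplies the squared distance to a solution of $F(x)=0$ in $\mathbb R^n$ by at most $1-\delta$, where $H$ is an unknown block diagonal matrix with blocks of order at most $b$. The blocks may be indefinite, nonsymmetric and arbitrarily scaled. The iteration that produces our direction reduces the error by a factor $\epsilon$ with $O(b\delta^{-2}\log n\log(1/\epsilon))$ evaluations of $F$ and $O(nb)$ storage. In high dimension, no deterministic method improves on this count by more than an absolute constant. Under Mohammad's assumptions, the safeguarded HS--PRP method drives the whole gradient of the merit function to zero. It solves the system at a cost polylogarithmic in $n$ whenever the Jacobians admit such scalings, which may change from point to point. An example shows that the original method can stall on a diagonal linear system.
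\end{abstract}

\noindent\textbf{Keywords}: Nonlinear equations, derivative-free methods, multivariate spectral method, indefinite scaling, global convergence, evaluation complexity\\[2mm]
\textbf{Mathematics Subject Classification}: 65H10, 65Y20, 90C06, 90C56.

\section{Introduction}

This paper concerns the system
\begin{equation}\label{eq:problem}
F(x)=0,
\end{equation}
where $F:\mathbb R^n\to\mathbb R^n$ can be evaluated but its Jacobian $J$ is unavailable. When $n$ is large, spectral residual methods \cite{LMR,CL} are attractive because an iteration uses only a few residuals and a few stored vectors. Multivariate spectral methods \cite{HYG} give each coordinate its own spectral coefficient.

Write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. The \texttt{hybrid+} method of Mohammad \cite{M} performs a nonmonotone line search along $\pm d_k$, where $d_0=-F_0$ and
\begin{equation}\label{eq:hybrid}
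d_k=-B_kF_k+\bar\beta_kd_{k-1},\qquad
\bar\beta_k=\frac{\max\{0,\langle F_k,y_{k-1}\rangle\}}{\max\{\langle d_{k-1},y_{k-1}\rangle,\|F_{k-1}\|^2\}}\qquad(k\ge1).
\end{equation}
The matrix $B_k^{-1}$ is diagonal. Its entries are the componentwise quotients of $y_{k-1}$ by $s_{k-1}$, projected onto an interval $[\ell,u]$ with $0<\ell\le1\le u$, and an entry is set to $1$ if its denominator vanishes. For a bounded level set and a Lipschitz Jacobian, Theorem 3.5 of \cite{M} states that
\begin{equation}\label{eq:old}
\liminf_{k\to\infty}\|F_k\|=0\qquad\text{or}\qquad
\liminf_{k\to\infty}\langle J(x_k)^\top F_k,B_kF_k\rangle=0.
\end{equation}
The second alternative does not imply stationarity, and no rate is given.

Similar alternatives appear in \cite{LMR,CL}. There the scaling is scalar, and the second alternative is excluded when $J+J^\top$ is definite. Grapiglia and Chorobura \cite{GC} proved an $O(\epsilon^{-2}|\log\epsilon|)$ evaluation bound for an approximate stationarity test, and an $O(|\log\epsilon|)$ bound for strongly monotone maps. True stationarity can be enforced by searching along coordinate or other additional directions \cite{GS,BM}, but a sweep through the coordinates costs order $n$ evaluations. Without structure this cost is unavoidable: Derezi\'nski, Epperly and Meyer \cite{DEM} showed that, for large $n$, solving an orthogonal linear system to constant accuracy without the transpose takes at least $n/2$ products.

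For a multivariate method, the natural structure is the existence of a good diagonal scaling. Adaptation to an unknown \emph{positive} scaling has been studied in convex optimization \cite{DHS,KPSH,GCYU,TPKO}. In particular, Kunstner et al.\ \cite{KPSH} match the rate of the best diagonal preconditioner up to a factor $\sqrt{2n}$. For \eqref{eq:problem}, however, there is no convex potential, and even the correct sign of each equation is unknown. Unknown signs are treated asymptotically, in continuous time, by Nussbaum gains \cite{N,YXY}. We know of no published evaluation bound that is polylogarithmic in $n$ and covers unknown diagonal scalings of mixed sign, or arbitrary block scalings.

Our aim is to replace \eqref{eq:old} by a stronger and quantitative statement. We construct an iteration that converges linearly whenever some fixed block diagonal residual iteration contracts towards a solution in a block diagonal norm (Theorem \ref{thm:inner}). Its evaluation count is optimal simultaneously in the block size, the contraction margin, the dimension and the accuracy (Theorem \ref{thm:lower}). With this iteration and a coordinate search as safeguards for \eqref{eq:hybrid}, we obtain $J(x_k)^\top F_k\to0$ and a polylogarithmic evaluation bound for a large class of nonmonotone systems (Theorem \ref{thm:main}). The stationarity statement uses the known device of \cite{GS}. The new contributions are the iteration and the complexity bounds. Some change of algorithm is necessary, since both conclusions fail for \texttt{hybrid+} (Proposition \ref{prop:stall}).

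Section 2 describes the algorithms and Section 3 analyses them. Section 4 contains the two worst-case constructions, and Section 5 concludes. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_W^2=\langle v,Wv\rangle$. We write $A\preceq B$ when $B-A$ is positive semidefinite. Arithmetic is exact, and the merit function is
\[
f(x)=\tfrac12\|F(x)\|^2 .
\]

\section{Algorithm}

Fix a partition of the coordinates into $\nu$ blocks of size at most $b$, and let $v^i$ denote block $i$ of a vector $v$. ``Block diagonal'' always refers to this partition. The diagonal setting of \cite{M} is $b=1$.

We first describe an iteration for an equation $G(z)=0$. Each block stores a vector $a_t^i$ and two square matrices $Y_t^i$ and $S_t^i$, the second positive definite. At step $t$ it selects a number $\mu_t^i\ge0$ and a displacement $v_t^i$ such that
\begin{equation}\label{eq:step}
\mu_t^ia_t^i+Y_t^i(S_t^i)^{-1}v_t^i=0,\qquad
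(\mu_t^i)^2+\langle v_t^i,(S_t^i)^{-1}v_t^i\rangle=1.
\end{equation}
The displacements are assembled into $v_t\in\mathbb R^n$, and one residual $g_t$ is evaluated. Every block then sets
\begin{equation}\label{eq:update}
a_{t+1}^i=a_t^i+\mu_t^ig_t^i,\qquad
Y_{t+1}^i=Y_t^i+g_t^i(v_t^i)^\top,\qquad
S_{t+1}^i=S_t^i+\alpha v_t^i(v_t^i)^\top .
\end{equation}

\begin{algo}[Block spectral iteration]\label{alg:inner}\leavevmode
\begin{description}
\item[Input.] A map $G$, a point $z_0$, $R>0$, $\alpha\in(0,1]$ and positive integers $p,E$. Put $T=\lceil2bp/\alpha^2\rceil$ and $j=0$.
\item[Step 1.] Put $R_j=2^{-j}R$ and $r_j^2=\alpha T2^{-p}R_j^2$. In every block put $a_1^i=0$, $Y_1^i=0$ and $S_1^i=r_j^2I$.
\item[Step 2.] For $t=1,\dots,T$, solve \eqref{eq:step} in every block, evaluate $g_t=G(z_j+v_t)$ and apply \eqref{eq:update}.
\item[Step 3.] Put $z_{j+1}=z_j+T^{-1}\sum_{t=1}^Tv_t$ and increase $j$ by one.
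\item[Step 4.] If $j=E$, return $z_E$. Otherwise go to Step 1.
\end{description}
\end{algo}

Algorithm \ref{alg:inner} can be applied directly to $G=F$. To allow the scaling to vary with $x$, we also apply it to the difference model defined by $G_k(0)=F_k$ and, for $z\ne0$,
\begin{equation}\label{eq:model}
G_k(z)=F_k+\frac{F(x_k+hz)-F_k}{h},\qquad
h=2^{-k-2p}\min\Big\{\frac1{\|z\|},\frac{\|F_k\|}{\|z\|^2}\Big\}.
\end{equation}
Trial points are compared by a penalized residual norm, in the spirit of \cite{LF}:
\[
\phi_k(x)=\|F(x)\|+\sigma\|x-x_k\|^2,\qquad
\mathcal T_k(d)=\{x_k\pm2^{-j}d:\ j\in\mathbb Z,\ 0\le j\le\log_2(k+1)\}.
\]
Let $e_1,\dots,e_n$ be the coordinate vectors.

\begin{algo}[Safeguarded multivariate spectral HS--PRP method]\label{alg:outer}\leavevmode
\begin{description}
\item[Input.] A point $x_0$, $\sigma>0$, $0<\ell\le1\le u$, $\alpha\in(0,1]$ and a positive integer $p$. Put $k=0$.
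\item[Step 1.] If $F_k=0$, stop.
\item[Step 2.] Compute $d_k$ as in \eqref{eq:hybrid}. If some $x\in\mathcal T_k(d_k)$ has $\phi_k(x)\le\frac34\|F_k\|$, put $x_{k+1}=x$ and go to Step 5.
\item[Step 3.] Let $\hat d_k$ be the output of Algorithm \ref{alg:inner} for $G=G_k$, $z_0=0$, $R=2^p\|F_k\|$ and $E=2p$.
\item[Step 4.] Let $x_{k+1}$ minimize $\phi_k$ over $\{x_k\}\cup\mathcal T_k(d_k)\cup\mathcal T_k(\hat d_k)\cup\mathcal T_k(e_{1+(k\bmod n)})$.
\item[Step 5.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algo}

If the algorithm stops, we extend $\{x_k\}$ as a constant sequence.

\begin{remark}
The first condition in \eqref{eq:step} is a homogeneous linear system with one more unknown than equations. A nonzero solution, chosen by any fixed rule, can be rescaled to satisfy the second condition and $\mu_t^i\ge0$. Both algorithms are therefore well defined. They use $O(nb)$ storage and $O(nb^2)$ arithmetic operations per evaluation.
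\end{remark}

\begin{remark}
If $Y_t^i$ is invertible, then $v_t^i=-\mu_t^iS_t^i(Y_t^i)^{-1}a_t^i$. This is a spectral step along an accumulated residual, with a regularized least-squares slope in place of a single secant quotient. Unlike $B_k$, the slope is not forced to be positive. The choice \eqref{eq:step} cancels the cross term of a quadratic potential whatever the next residual is. This principle comes from approachability \cite{B} and defensive forecasting \cite{VTS}.
\end{remark}

The next lemma records the cancellation. We omit the block index.

\begin{lemma}\label{lem:potential}
For arbitrary vectors $g_1,\dots,g_T$, every block satisfies
\[
a_{T+1}a_{T+1}^\top+Y_{T+1}S_{T+1}^{-1}Y_{T+1}^\top\preceq\sum_{t=1}^Tg_tg_t^\top .
\]
\end{lemma}
\begin{proof}
Let $\Phi_t=a_ta_t^\top+Y_tS_t^{-1}Y_t^\top$ and $c_t=\mu_ta_t+Y_tS_t^{-1}v_t$. Since $S_{t+1}^{-1}\preceq S_t^{-1}$, expanding \eqref{eq:update} gives
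\[
\Phi_{t+1}\preceq\Phi_t+g_tc_t^\top+c_tg_t^\top+\big(\mu_t^2+\langle v_t,S_t^{-1}v_t\rangle\big)g_tg_t^\top .
\]
By \eqref{eq:step} the right side is $\Phi_t+g_tg_t^\top$. Finally, $\Phi_1=0$.
\end{proof}

\section{Convergence Analysis}

The following assumptions are used only for Algorithm \ref{alg:outer}.

\begin{assumption}\label{ass1}
The map $F$ is continuously differentiable, and $\Theta_0=\{x:f(x)\le f(x_0)\}$ is bounded.
\end{assumption}
\begin{assumption}\label{ass2}
For some $\mathcal L,\Delta>0$, the Jacobian is $\mathcal L$-Lipschitz on $\tilde\Theta=\{x:\operatorname{dist}(x,\Theta_0)\le\Delta\}$.
\end{assumption}

Both follow from the assumptions of \cite{M}, which are imposed on a larger level set $\{f\le f(x_0)+\tau\}$ with $\tau>0$. We do not assume that a solution exists.

For $\delta\in(0,1]$ and $\Gamma\ge1$, let $\mathcal D(\delta,\Gamma)$ be the set of matrices $A$ for which there are block diagonal matrices $H$ and $W=W^\top$ with
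\begin{equation}\label{eq:class}
\|H\|,\|H^{-1}\|\le\Gamma,\qquad I\preceq W\preceq\Gamma I,\qquad
\|(I-HA)v\|_W^2\le(1-\delta)\|v\|_W^2\quad\text{for all }v.
\end{equation}

\begin{remark}
A matrix $A$ lies in some $\mathcal D(\delta,\Gamma)$ exactly when $DA$ has positive definite symmetric part for some block diagonal $D$. In one direction take $D=WH$. In the other, take $W=I$ and $H=tD$ with $t>0$ small. With a single block, every nonsingular matrix qualifies with $\delta=1$.

The margin $\delta$ is unchanged when $A$ is replaced by $D_1AD_2$ with $D_1,D_2$ invertible and block diagonal: use $D_2^{-1}HD_1^{-1}$ and a multiple of $D_2^\top WD_2$. Thus $b=1$ already covers matrices with definite symmetric part after arbitrary changes of sign and scale in their rows and columns.

It also covers strict diagonal dominance. Suppose that $\sum_{j\ne i}|A_{ij}|\le q|A_{ii}|$ and $A_{ii}\ne0$ for all $i$, with $q<1$. Let $H=\diag(1/A_{ii})$, let $M$ be the entrywise absolute value of $I-HA$, and put $w^\top=\mathbf 1^\top\sum_{m\ge0}M^m$. Then $1\le w_i\le n/(1-q)$ and $w^\top M\le w^\top$. The Cauchy--Schwarz inequality gives the last condition in \eqref{eq:class} with $W=\diag(w)$ and $\delta=1-q$.
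\end{remark}

The central estimate concerns one block. It holds for all matrices $H$ at once, and $H$ does not appear on its right side. The determinant argument in its proof is standard; see \cite{HAK}.

\begin{lemma}\label{lem:block}
Consider one block during one execution of Step 2 of Algorithm \ref{alg:inner}, with $S_1=r^2I$. For every square matrix $H$, symmetric positive definite $W$ and vector $w$ of the size of the block,
\begin{multline*}
\sum_{t=1}^T\big(\|v_t-w\|_W^2-\|v_t-w-Hg_t\|_W^2\big)\\
\le2r^2\tr W+2\alpha\sum_{t=1}^T\|v_t\|_W^2
+\|w\|_W^2\Big[2+\frac{4b}\alpha\ln\Big(1+\frac\alpha{r^2}\sum_{t=1}^T\|v_t\|^2\Big)\Big].
\end{multline*}
\end{lemma}
\begin{proof}
Let $a,Y,S$ be the values at time $T+1$. Put $Q=W^{1/2}H$ and $V=\sum_t\|Qg_t\|^2$. Multiplying Lemma \ref{lem:potential} by $Q$ and $Q^\top$ and taking traces gives
\begin{equation}\label{eq:trace}
\|Qa\|^2+\|QYS^{-1/2}\|_{\rm F}^2\le V,
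\end{equation}
where the subscript F denotes the Frobenius norm or inner product. By \eqref{eq:update},
\[
\sum_t\langle Qg_t,W^{1/2}(v_t-w)\rangle
=\langle QYS^{-1/2},W^{1/2}S^{1/2}\rangle_{\rm F}-\langle Qa,W^{1/2}w\rangle
-\sum_t(1-\mu_t)\langle Qg_t,W^{1/2}w\rangle .
\]
By \eqref{eq:trace} and the Cauchy--Schwarz inequality, this is at most $\sqrt V(\sqrt{A_1}+\sqrt{A_2})$, where
\[
A_1=\tr(WS)+\|w\|_W^2,\qquad A_2=\|w\|_W^2\sum_t(1-\mu_t)^2 .
\]
The left side of the assertion is therefore at most
\[
2\sqrt V(\sqrt{A_1}+\sqrt{A_2})-V\le(\sqrt{A_1}+\sqrt{A_2})^2\le2A_1+2A_2 .
\]
Here $\tr(WS)=r^2\tr W+\alpha\sum_t\|v_t\|_W^2$. To bound $A_2$, put $q_t=\langle v_t,S_t^{-1}v_t\rangle=1-\mu_t^2\in[0,1]$. Then $(1-\mu_t)^2\le q_t$ and $\det S_{t+1}=(1+\alpha q_t)\det S_t$. Since $\ln(1+x)\ge x/2$ on $[0,1]$,
\[
\sum_tq_t\le\frac2\alpha\ln\frac{\det S}{\det S_1}
\le\frac{2b}\alpha\ln\Big(1+\frac\alpha{r^2}\sum_t\|v_t\|^2\Big).\qedhere
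\]
\end{proof}

\begin{theorem}\label{thm:inner}
Let $G:\mathbb R^n\to\mathbb R^n$ be any map. Suppose that there are a point $z_*$, numbers $\delta\in(0,1]$ and $\zeta\ge0$, and block diagonal matrices $H$ and $W=W^\top\succeq I$ such that
\begin{equation}\label{eq:contract}
\|z-HG(z)-z_*\|_W\le\sqrt{1-\delta}\,\|z-z_*\|_W+\zeta\qquad\text{for all }z.
\end{equation}
If $\alpha\le\delta/100$, $2^p\ge\tr W$, $\|z_0-z_*\|_W\le R$ and $\zeta\le\delta2^{-E}R/16$, then Algorithm \ref{alg:inner} uses $E\lceil2bp/\alpha^2\rceil$ evaluations and returns a point with
\[
\|z_E-z_*\|_W\le2^{-E}R .
\]
\end{theorem}
\begin{proof}
Assume inductively that $w=z_*-z_j$ satisfies $\|w\|_W\le R_j$. For the displacements computed around $z_j$, define
\[
X=\frac1{TR_j^2}\sum_t\|v_t-w\|_W^2,\qquad Z=\frac1{TR_j^2}\sum_t\|v_t\|_W^2\le2X+2 .
\]
With $\varrho_t=\|v_t-w\|_W$, condition \eqref{eq:contract} gives
\begin{equation}\label{eq:gain}
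\|v_t-w\|_W^2-\|v_t-w-Hg_t\|_W^2\ge\delta\varrho_t^2-2\zeta\varrho_t-\zeta^2
\ge\frac{9\delta}{10}\varrho_t^2-\frac{11\zeta^2}\delta .
\end{equation}
Since $W\succeq I$, the logarithm in Lemma \ref{lem:block} is at most $\ln(1+2^pZ)\le p(1+Z)$ in every block. Sum that lemma over the blocks, compare with \eqref{eq:gain}, and divide by $TR_j^2$. Using the definitions of $r_j$ and $T$, we obtain
\begin{align*}
\frac{9\delta}{10}X-\frac{11\delta}{256}
&\le2\alpha+2\alpha Z+\frac2T+\frac{4bp}{\alpha T}(1+Z)\\
&\le4\alpha(1+Z)+\alpha\le\frac\delta{100}(13+8X).
\end{align*}
Hence $0.82X\le0.173$, so $X\le1/4$. By convexity, $\|z_{j+1}-z_*\|_W^2\le XR_j^2\le R_{j+1}^2$.
\end{proof}

For $G=F$, $\zeta=0$ and invertible $H$, the point $z_*$ is the unique solution of \eqref{eq:problem}. With $\alpha=\delta/100$ and the smallest admissible $p$, the error is at most $\epsilon R$, for $\epsilon\le1/2$, after
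\begin{equation}\label{eq:count}
O\big(b\,\delta^{-2}\log(2\tr W)\log(1/\epsilon)\big)
\end{equation}
evaluations. In the Euclidean case $\tr W=n$. This requires neither continuity nor monotonicity of $F$, and no bound on $H$. When $H$ is a suitable positive multiple of $I$, condition \eqref{eq:contract} follows from the restricted secant and error bound inequalities studied in \cite{GIGM}.

We now turn to Algorithm \ref{alg:outer}. Its acceptance rules imply
\begin{equation}\label{eq:descent}
\|F_{k+1}\|+\sigma\|s_k\|^2\le\|F_k\| ,
\end{equation}
so all iterates lie in $\Theta_0$ and $s_k\to0$.

\begin{lemma}\label{lem:newton}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and suppose that
\begin{equation}\label{eq:param}
\alpha\le\delta/100,\qquad 2^p\ge8n\Gamma^2/\delta .
\end{equation}
If Step 3 is executed with $2^k\ge\max\{\mathcal L,1/\Delta\}$ and $J(x_k)\in\mathcal D(\delta,\Gamma)$, then $\|F_k+J(x_k)\hat d_k\|\le\frac12\|F_k\|$.
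\end{lemma}
\begin{proof}
Take $H,W$ from \eqref{eq:class} for $A=J(x_k)$. By the triangle inequality,
\begin{equation}\label{eq:twosided}
\tfrac\delta2\|v\|_W\le\|HAv\|_W\le2\|v\|_W .
\end{equation}
Thus $A$ is invertible, and $z_*=-A^{-1}F_k$ satisfies $\|z_*\|_W\le2\Gamma^{3/2}\|F_k\|/\delta\le R$. In \eqref{eq:model} we have $\|hz\|\le\Delta$, so
\[
\|G_k(z)-A(z-z_*)\|\le\tfrac12\mathcal Lh\|z\|^2\le2^{-2p-1}\|F_k\| .
\]
Consequently $G_k$ satisfies \eqref{eq:contract} with $\zeta=\Gamma^{3/2}2^{-2p-1}\|F_k\|$. By \eqref{eq:param}, $\zeta\le\delta2^{-p}\|F_k\|/16$ and $\tr W\le2^p$. Theorem \ref{thm:inner} gives $\|\hat d_k-z_*\|_W\le2^{-p}\|F_k\|$. Finally, \eqref{eq:twosided} yields
\[
\|F_k+A\hat d_k\|\le\Gamma\|HA(\hat d_k-z_*)\|_W\le2\Gamma2^{-p}\|F_k\|\le\tfrac12\|F_k\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass1} hold, and let $\{x_k\}$ be generated by Algorithm \ref{alg:outer}.
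\begin{enumerate}
\item[(i)] For every choice of the parameters,
\[
\lim_{k\to\infty}\|J(x_k)^\top F_k\|=0 .
\]
In particular, the inner product in \eqref{eq:old} always tends to zero, and either $F_k\to0$ or $J$ is singular at every limit point.
\item[(ii)] Suppose also that Assumption \ref{ass2} and \eqref{eq:param} hold. For $\omega>0$ and $0<\epsilon<\|F_0\|$, put $\Omega=9\omega^2(\mathcal L/2+\sigma)$ and
\begin{align*}
k_0&=\big\lceil\max\{2\Omega\|F_0\|,\ \log_2\mathcal L,\ \log_2(1/\Delta)\}\big\rceil,\\
K&=k_0+\lceil8\Omega\|F_0\|\rceil+\lceil\log_{4/3}(\|F_0\|/\epsilon)\rceil .
\end{align*}
If $J(x_k)\in\mathcal D(\delta,\Gamma)$ and $\|J(x_k)^{-1}\|\le\omega$ for all $k<K$, then $\|F_K\|\le\epsilon$. The number of evaluations is at most $1+K(2pT+6\log_2(2K))$. For the largest $\alpha$ and smallest $p$ allowed by \eqref{eq:param}, this is
\begin{equation}\label{eq:total}
O\Big(K\Big[\frac b{\delta^2}\log^2\frac{2n\Gamma}\delta+\log K\Big]\Big).
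\end{equation}
The matrices $H$ and $W$ in \eqref{eq:class} may be different at every iterate.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:descent}, $\|F_k\|$ decreases to a limit $c\ge0$. If $c=0$, the claim follows because $J$ is bounded on the compact set $\Theta_0$. Let $c>0$. Then the test in Step 2 succeeds only finitely often.

Fix a limit point $\bar x$ and a coordinate $m$. Since $s_k\to0$, some subsequence with $1+(k\bmod n)=m$ converges to $\bar x$. For each fixed $j\ge0$ and all large $k$ in this subsequence, Step 4 gives
\[
c\le\phi_k(x_{k+1})\le\|F(x_k\pm2^{-j}e_m)\|+\sigma4^{-j}.
\]
In the limit, $\|F(\bar x)\|\le\|F(\bar x\pm2^{-j}e_m)\|+\sigma4^{-j}$. The function $\|F\|$ is differentiable at $\bar x$ because $c>0$. Dividing by $2^{-j}$ and letting $j\to\infty$ shows that its $m$th partial derivative vanishes. Hence $J(\bar x)^\top F(\bar x)=0$ at every limit point. Compactness and continuity complete the proof of (i).

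(ii) We may assume that the algorithm has not stopped. Let $k_0\le k<K$. We claim that
\begin{equation}\label{eq:progress}
\|F_{k+1}\|\le\max\Big\{\frac34\|F_k\|,\ \|F_k\|-\frac1{8\Omega}\Big\}.
\end{equation}
This is clear if the test in Step 2 succeeds. Otherwise Lemma \ref{lem:newton} applies, and we argue as for inexact Newton methods \cite{EW}. The lemma gives $\|\hat d_k\|\le\frac32\omega\|F_k\|$. Put $\bar\lambda=\min\{1,1/(\Omega\|F_k\|)\}$. If $0\le\lambda\le\bar\lambda$ and the segment $[x_k,x_k+\lambda\hat d_k]$ lies in $\tilde\Theta$, then
\begin{equation}\label{eq:damped}
\phi_k(x_k+\lambda\hat d_k)\le\Big(1-\frac\lambda2\Big)\|F_k\|+\Big(\frac{\mathcal L}2+\sigma\Big)\lambda^2\|\hat d_k\|^2
\le\Big(1-\frac\lambda4\Big)\|F_k\| .
\end{equation}
The condition on the segment is automatic. Indeed, consider the largest $\lambda\le\bar\lambda$ whose segment lies in $\Theta_0$. If it were smaller than $\bar\lambda$, a slightly longer segment would lie in $\tilde\Theta$, and hence in $\Theta_0$ by \eqref{eq:damped}.

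The largest number $2^{-j}\le\bar\lambda$ either equals $1$ or exceeds $1/(2\Omega\|F_k\|)$. It is tested in Step 4 because $k\ge2\Omega\|F_0\|$. So \eqref{eq:damped} proves \eqref{eq:progress}.

At most $8\Omega\|F_0\|$ iterations can reduce the residual norm by $1/(8\Omega)$ or more. Each other iteration with $k_0\le k<K$ multiplies it by at most $3/4$, and therefore $\|F_K\|\le\epsilon$. An iteration uses at most $2pT$ evaluations in Step 3 and $6\log_2(2K)$ at trial points.
\end{proof}

\begin{remark}
The numbers $\delta$ and $\Gamma$ need not be known. For $m=1,2,\dots$, run Algorithm \ref{alg:outer} from $x_0$ with each pair $(\alpha,p)=(2^{-i},2^j)$, $1\le i,j\le m$. Interrupt each run after $2^m$ evaluations, and stop when a residual norm is at most $\epsilon$. Suppose that the Jacobian conditions in (ii) hold on $\Theta_0$, and let $\mathcal N$ be the evaluation bound for the best admissible pair of this form. Since $\mathcal N\ge\max\{1/\alpha,p\}$, the procedure stops by $m=\lceil\log_2\mathcal N\rceil$, after $O(\mathcal N\log^2\mathcal N)$ evaluations.
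\end{remark}

\section{Worst-Case Results}

We examine two problems analytically. The first separates Algorithm \ref{alg:outer} from \texttt{hybrid+}. The second shows that \eqref{eq:count} is optimal.

\medskip\noindent\emph{Problem 1}: A diagonal system with mixed signs,
\[
F(x)=R^{-1}(x^1,-x^2)^\top,\qquad x=(x^1,x^2)^\top,\qquad x_0=(R,R)^\top .
\]
This problem satisfies all assumptions of \cite{M}, and Theorem \ref{thm:main} applies with $b=\delta=1$.

The \texttt{hybrid+} method takes steps $s_k=\pm\lambda_kd_k$ with $\lambda_k>0$. Its line search has parameters $\sigma,\eta_{\max}\in(0,1)$ and $\tau_k>0$ with $\sum\tau_k\le\tau$. By Lemma 2.3 and the proof of Lemma 3.4 in \cite{M}, its reference values satisfy $C_0=f(x_0)$ and
\begin{equation}\label{eq:reference}
f(x_{k+1})\le C_{k+1}\le C_k+\tau_k-\sigma(1-\eta_{\max})\|s_k\|^2 .
\end{equation}

\begin{proposition}\label{prop:stall}
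For any parameters of \texttt{hybrid+} and all sufficiently large $R$, its iterates on Problem 1 satisfy $\|F_k\|\ge1$ and $\|J(x_k)^\top F_k\|\ge1/R$ for every $k$.
\end{proposition}
\begin{proof}
Put $c=\sqrt{2(1+\tau)}$ and $\Sigma=(1+\tau)/(\sigma(1-\eta_{\max}))$. Since $f(x_0)=1$, \eqref{eq:reference} gives $\|F_k\|=\|x_k\|/R\le c$ and $\sum\|s_k\|^2\le\Sigma$. Take $R\ge\max\{1/\ell,8c^3\sqrt\Sigma\}$. Let $\pi(x)$ be the product of the two coordinates of $x$, so that $\langle\nabla\pi,F\rangle=0$.

We prove by induction that $\pi(x_k)\ge R^2/2$, that $\|d_k\|\le2c/\ell$, and that $d_k$ has no zero component. The first property implies that $\|F_k\|\ge1$ and that both components of $F_k$ have modulus at least $1/(2c)$. All three properties hold for $k=0$, and $\langle\nabla\pi(x_0),s_0\rangle=0$, so $\pi(x_1)\ge R^2-\Sigma/2\ge R^2/2$.

Let $k\ge1$. Assume all three properties before $k$ and the first at $k$. The secant quotients are $\pm1/R\le\ell$, so $B_k=I/\ell$. Also $\bar\beta_k\le c\|s_{k-1}\|/R$, whence
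\[
\|\bar\beta_kd_{k-1}\|\le\frac{2c^2\|s_{k-1}\|}{\ell R}\le\frac1{4c\ell}.
\]
Thus $d_k$ has no zero component and $1/(2\ell)\le\|d_k\|\le2c/\ell$. In particular $\lambda_k\le2\ell\|s_k\|$, and
\[
|\langle\nabla\pi(x_k),s_k\rangle|\le\lambda_kcR\,\|\bar\beta_kd_{k-1}\|\le4c^3\|s_k\|\|s_{k-1}\| .
\]
Now $\pi(x+s)=\pi(x)+\langle\nabla\pi(x),s\rangle+\pi(s)$ and $|\pi(s)|\le\|s\|^2/2$. Summation gives $\pi(x_{k+1})\ge R^2-(4c^3+\frac12)\Sigma\ge R^2/2$, which closes the induction. Finally, $\|J^\top F\|=\|F\|/R$.
\end{proof}

\medskip\noindent\emph{Problem 2}: A system built in response to the queries of a given method.

We use a resisting oracle \cite{NY}. It hides the nonzero blocks of the solution among many zero blocks that answer in the same way. To choose these blocks we need a standard rounding fact; compare \cite{BF}.

\begin{lemma}\label{lem:select}
Given $m$ nonnegative weight functions on a finite set $A$ and $\gamma\in[0,1]$, there is a subset with at least $\gamma|A|-m$ elements that carries at most the fraction $\gamma$ of each total weight.
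\end{lemma}
\begin{proof}
Maximize $\sum_iz_i$ over those $z\in[0,1]^A$ whose weighted sums are at most $\gamma$ times the respective totals. The constant vector $\gamma$ is feasible. An optimal vertex has at most $m$ fractional coordinates, so its coordinates equal to $1$ form the required subset.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $0<\delta\le2^{-7}$ and $0<\epsilon\le1/3$. Let $n=b\nu$, with $\nu\ge(16b\delta^{-1}\ln(1/\epsilon))^{14}$ blocks of size $b$. Consider any deterministic method that outputs a point $\hat x$ after at most
\[
c_0\,b\,\delta^{-2}\ln n\,\ln(1/\epsilon)
\]
evaluations. Then there are a $C^\infty$ map $F$, affine outside a compact set, a zero $x_*$ with $\|x_*\|=1$, and a block diagonal $H$ with $\|H\|\le n$ and $\|H^{-1}\|\le1$, such that
\begin{equation}\label{eq:hard}
\|x-HF(x)-x_*\|\le\sqrt{1-\delta}\,\|x-x_*\|\quad\text{for all }x,
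\end{equation}
and yet $\|\hat x-x_*\|>\epsilon$.
\end{theorem}
\begin{proof}
\emph{Parameters.} Put $\theta=32\delta\le1/4$ and
\[
M=\lfloor\theta^{-1}\ln(1/\epsilon)\rfloor,\qquad L=\lfloor b/(4\theta)\rfloor,\qquad
\Lambda=\lfloor(\log_2\nu)/70\rfloor,\qquad N=32^{2\Lambda}.
\]
Then $N^7\le\nu$ and
\[
\sqrt N>\nu^{1/14}/32\ge\max\{16/\theta,\ 32L,\ M+1\}.
\]
We shall answer $M\Lambda L\le N^2$ queries, arranged in $M$ stages of $\Lambda$ rounds of $L$ queries. Each of $M,L,\Lambda$ is at least half the number inside its floor, and $\nu\ge\sqrt n$. So $M\Lambda L$ is at least the bound in the statement for a suitable $c_0$. We may assume that the method makes exactly $M\Lambda L$ queries, all distinct.

Define positive amplitudes by $\rho_j^2=\theta(1-\theta)^{j-1}$ for $j\le M$ and $\rho_{M+1}^2=(1-\theta)^M$. Their squares sum to $1$, and
\begin{equation}\label{eq:tail}
\sum_{m\ge j}\rho_m^2=\rho_j^2/\theta\quad(j\le M),\qquad \rho_{M+1}>e^{-\theta M}\ge\epsilon .
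\end{equation}
Fix a unit vector $\mathbf e\in\mathbb R^b$.

\smallskip\emph{The oracle.} A block is \emph{waiting}, \emph{active} or \emph{closed}, and initially all blocks wait. At a query $x$, a waiting block answers $g^i=x^i$. When a block is closed, $H^i$ and $x_*^i$ are fixed, and from then on it answers $g^i=(H^i)^{-1}(x^i-x_*^i)$.

At the start of a stage, apply Lemma \ref{lem:select} to the waiting blocks, with $\gamma=N^{-4}$ and one weight function $i\mapsto\|x^i\|^2$ for each earlier query $x$. At least $N^7/2$ blocks wait, so the lemma supplies at least $N^3/2-N^2\ge N$ blocks. Activate $N$ of them.

At a query $x$ in stage $j$, let $A$ be the active set. \emph{Mark} the $\lceil\theta|A|\rceil$ active blocks with the largest $\|x^i\|$, and answer
\[
g^i=\begin{cases}U^ix^i-(\rho_j/N)\mathbf e&\text{if $i$ is marked at this query},\\
-(\rho_j/N)\mathbf e&\text{for all other }i\in A.\end{cases}
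\]
Here $U^i$ is a linear isometry, defined on $\{0\}$ at the start of each round and extended as needed. During the first $b-1$ marks of a block in a round, its domain has dimension at most $b-1$, and we keep its range in $\mathbf e^\perp$. At the $b$th mark we extend $U^i$ to an orthogonal matrix. After answering, we then close the block with $H^i=(U^i)^{-1}$ and $x_*^i=0$.

Suppose that a round starts with $N'\ge\sqrt N$ active blocks. It makes at most $2\theta N'L\le bN'/2$ marks, so at least $N'/2$ blocks stay active. At its end, apply Lemma \ref{lem:select} to these blocks with $\gamma=1/8$ and one weight function for each query of the round, equal to $\|x^i\|^2$ on the blocks marked at that query and zero elsewhere. This supplies at least $N'/16-L\ge N'/32$ blocks. Keep $N'/32$ of them as \emph{survivors}. For each other active block, extend $U^i$ to an orthogonal matrix and close the block with $H^i=(U^i)^{-1}$ and $x_*^i=0$.

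After $\Lambda$ rounds, $\sqrt N$ survivors remain. Call one of them \emph{special}, and close it with
\[
H^i=I+(N-1)\mathbf e\mathbf e^\top,\qquad x_*^i=\rho_j\mathbf e .
\]
Close the others with $H^i=I$ and $x_*^i=0$.

After stage $M$ the method outputs $\hat x$. Select one more waiting block by the rule used at the start of a stage. Give it $H^i=I$ and $x_*^i=\pm\rho_{M+1}\mathbf e$, with the sign chosen so that $\|\hat x^i-x_*^i\|\ge\rho_{M+1}$. All remaining blocks receive $H^i=I$ and $x_*^i=0$. Then $\|x_*\|=1$, $\|\hat x-x_*\|>\epsilon$, and $H$ has the stated bounds.

\smallskip\emph{Consistency of the answers.} Fix a query $x$ in stage $j$, with answer $g$. Put $\rho=\rho_j$, $y=x-x_*$ and $\xi=y-Hg$. Let $P,A,C$ be the waiting, active and closed sets at this query, and let subscripts denote restriction. Clearly $\xi_C=0$.

Let $X$ be the sum of $\|x^i\|^2$ over the marked blocks, so that $X\ge\theta\|x_A\|^2$. Write $\xi_A=\xi'+\xi''$, where $\xi''$ equals $(\rho/N)H^i\mathbf e$ on nonspecial blocks and vanishes on the special block of this stage. Nonspecial matrices $H^i$ are orthogonal, so $\|\xi''\|\le\rho/\sqrt N\le\rho\sqrt\theta/8$. On the special block, $(\rho/N)H^i\mathbf e$ cancels $x_*^i$, and $H^i$ fixes the range of $U^i$. It follows that block $i$ of $\xi'$
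\begin{itemize}
\item equals $x^i$ if $i$ is unmarked;
\item vanishes if $i$ is marked and does not survive the current round;
\item has norm at most $2\|x^i\|$ if $i$ is marked and survives it.
\end{itemize}
Marked survivors contribute at most $X/8$ to $X$. Hence $\|\xi'\|^2\le\|x_A\|^2-X/2$, and
\[
\|\xi_A\|^2\le\|x_A\|^2-\frac X2+\frac{\rho\sqrt X}4+\frac{\rho^2}{64}.
\]
The special block satisfies $\|x^i\|^2\le X/8$. If it is marked, this holds because it survives. If it is unmarked, this holds because at least $\theta\sqrt N/2\ge8$ blocks are marked. Therefore
\[
\|y_A\|^2\ge\|x_A\|^2+\rho^2-2\rho\sqrt{X/8}\ge\|x_A\|^2+\frac{\rho^2}2-\frac X4 .
\]
Since $\rho\sqrt X\le(\rho^2+X)/2$, the last two displays give
\begin{equation}\label{eq:active}
\|y_A\|^2-\|\xi_A\|^2\ge\frac{\rho^2}4+\frac X8 .
\end{equation}

Let $P'\subset P$ consist of the blocks selected after this query. By the selection rule,
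\[
\|x_{P'}\|^2\le(M+1)N^{-4}\|x_P\|^2,\qquad\text{so}\qquad N\|x_{P'}\|\le\frac{\sqrt\theta}{16}\|x_P\| .
\]
On $P\setminus P'$, both $\xi$ and $x_*$ vanish. Put $t=\|(x_*)_{P'}\|$, which is at most $\rho/\sqrt\theta$ by \eqref{eq:tail}. As $\|I-H\|\le N$, we have $\|\xi_P\|\le t+N\|x_{P'}\|$. Moreover $\|y_P\|^2\ge\|x_P\|^2+t^2-2t\|x_{P'}\|$. Consequently
\begin{equation}\label{eq:waiting}
\|y_P\|^2-\|\xi_P\|^2\ge\|x_P\|^2-4tN\|x_{P'}\|-N^2\|x_{P'}\|^2\ge\frac34\|x_P\|^2-\frac{\rho^2}8 .
\end{equation}
Adding \eqref{eq:active}, \eqref{eq:waiting} and the closed blocks gives
\[
\|y\|^2-\|\xi\|^2\ge\|y_C\|^2+\frac34\|x_P\|^2+\frac{\rho^2+X}8>0 .
\]
On the other hand, \eqref{eq:tail} yields $\|y\|^2\le\|y_C\|^2+2\|x_P\|^2+2(\rho^2+X)/\theta$. Thus $y\ne0$ and $\|y\|^2-\|\xi\|^2\ge\theta\|y\|^2/16=2\delta\|y\|^2$. In particular,
\begin{equation}\label{eq:strict}
\|\xi\|<\sqrt{1-\delta}\,\|x-x_*\| .
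\end{equation}

\smallskip\emph{The map.} Let $\xi_m$ be the vector $\xi$ at the $m$th query. By \eqref{eq:strict}, the queries have disjoint bounded neighbourhoods on which $\|\xi_m\|<\sqrt{1-\delta}\,\|x-x_*\|$. Choose smooth functions $\varphi_m:\mathbb R^n\to[0,1]$, supported in these neighbourhoods and equal to $1$ at the respective queries. Define
\[
F(x)=H^{-1}\Big(x-x_*-\sum_m\varphi_m(x)\xi_m\Big).
\]
This map reproduces every answer, satisfies \eqref{eq:hard}, and is affine outside a compact set.
\end{proof}

These maps satisfy Assumptions \ref{ass1} and \ref{ass2}. They also satisfy \eqref{eq:contract} with $W=I$ and $\zeta=0$. Hence, in the range of Theorem \ref{thm:lower}, the deterministic evaluation complexity of the class \eqref{eq:hard} with $\|x_*\|\le1$ is
\[
\Theta\big(b\,\delta^{-2}\log n\,\log(1/\epsilon)\big),
\]
and Algorithm \ref{alg:inner} attains it with $z_0=0$ and $R=1$.

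\section{Conclusion}

The \texttt{hybrid+} method can stall away from every stationary point. With the safeguards introduced here, the gradient of the merit function tends to zero under weaker assumptions than those of \cite{M}. Systems whose Jacobians admit a block diagonal scaling, of any sign or symmetry, are solved at the cost \eqref{eq:total}. The underlying iteration is optimal among deterministic methods for the class \eqref{eq:hard}. We do not claim optimality of \eqref{eq:total}, or optimality on subclasses such as linear or strongly monotone systems. The constants have not been tuned, and we have not run numerical experiments. A floating-point implementation would need a lower limit on the difference step in \eqref{eq:model}.

\begin{thebibliography}{99}\small
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3:1--8, 1981.
\bibitem{BM} E. G. Birgin and J. M. Mart\'inez. Secant acceleration of sequential residual methods for solving large-scale nonlinear systems of equations. arXiv:2012.13251.
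\bibitem{B} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.
\bibitem{CL} W. Cheng and D.-H. Li. A derivative-free nonmonotone line search and its application to the spectral residual method. \emph{IMA J. Numer. Anal.}, 29:814--825, 2009.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12:2121--2159, 2011.
\bibitem{EW} S. C. Eisenstat and H. F. Walker. Globally convergent inexact Newton methods. \emph{SIAM J. Optim.}, 4:393--422, 1994.
\bibitem{GCYU} W. Gao, Y.-C. Chu, Y. Ye and M. Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
\bibitem{GC} G. N. Grapiglia and F. Chorobura. Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations. \emph{Comput. Appl. Math.}, 40, 2021.
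\bibitem{GS} L. Grippo and M. Sciandrone. Nonmonotone derivative-free methods for nonlinear equations. \emph{Comput. Optim. Appl.}, 37:297--328, 2007.
\bibitem{GIGM} C. Guille-Escuret, A. Ibrahim, B. Goujaud and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.
\bibitem{HYG} L. Han, G. Yu and L. Guan. Multivariate spectral gradient method for unconstrained optimization. \emph{Appl. Math. Comput.}, 201:621--630, 2008.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 69:169--192, 2007.
\bibitem{KPSH} F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
\bibitem{LMR} W. La Cruz, J. M. Mart\'inez and M. Raydan. Spectral residual method without gradient information for solving large-scale nonlinear systems of equations. \emph{Math. Comp.}, 75:1429--1448, 2006.
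\bibitem{LF} D.-H. Li and M. Fukushima. A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. \emph{Optim. Methods Softw.}, 13:181--201, 2000.
\bibitem{M} H. Mohammad. A multivariate spectral hybridization of HS and PRP method for nonlinear systems of equations. arXiv preprint, January 2022.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N} R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. \emph{Systems Control Lett.}, 3:243--246, 1983.
\bibitem{TPKO} A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{VTS} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. In \emph{Proc. AISTATS}, 2005.
\bibitem{YXY} M. Ye, S. Xu and J. Yin. Distributed Nash equilibrium seeking for games in systems with unknown control directions. arXiv:2009.12748, 2020.
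\end{thebibliography}
\end{document}
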